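\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Settle}{\textsc{Settle}}

\title{Deterministic Broadcasting at Rate $1/2$ in Ad Hoc Channels\\ without Collision Detection Requires Latency $(4-o(1))b$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic broadcasting in the ad hoc multiple access channels of Anantharamu and Chlebus, in which a leaky-bucket adversary of type $(\rho,b)$ activates at most one anonymous station per round.
Their algorithm \textsc{Queue-Backoff} handles rate $\frac12$ without collision detection, with packet latency at most $4b-4$.
We show that the constant $4$ cannot be improved: every deterministic algorithm for this channel and rate has latency at least $(4-o(1))b$.
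Those with latency $O(b)$ must also queue $(2-o(1))b$ packets, which again matches \textsc{Queue-Backoff}.
These bounds allow full sensing, arbitrary control bits, and knowledge of~$b$.
They use a convention of the model by which the number of packets a station holds does not affect when it transmits, until it is first heard.
We also show that the optimal latency is $\frac{b}{1-\rho}+O(1)$ without collision detection for $0<\rho\le\frac13$, and $b+O(1)$ with collision detection for $0<\rho\le\frac12$.
Both values are attained by adaptive full-sensing algorithms.
\end{abstract}

\section{Introduction}

An ad hoc multiple access channel is shared by an unlimited number of stations that have no names.
Anantharamu and Chlebus~\cite{AC} showed that deterministic broadcasting is possible on such a channel if at most one station is activated per round, because the round of activation can serve as a name.
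Traffic is generated by an adversary of type $(\rho,b)$, who injects at most $\rho t+b$ packets in any $t$ consecutive rounds.

The highest rate handled in~\cite{AC} is $\frac12$.
It is attained by algorithm \textsc{Queue-Backoff}, which works without collision detection.
For $b\ge2$, it has packet latency at most $4b-4$ and queues at most $2b-3$ packets~\cite[Theorem~4]{AC}.
The algorithm appears wasteful.
Every new station interrupts the current transmitter, so a queue of nearly $2b$ packets can build up and then advance only in every other round.
The evident lower bound on latency is just~$b$, the time needed to hear one burst.
We ask how much of this gap a better algorithm can close.

\paragraph{Our results.}

Without collision detection, the leading constants of \textsc{Queue-Backoff} are optimal.
Theorem~\ref{thm:main} shows that every deterministic algorithm has latency at least $(4-o(1))b$ at rate~$\frac12$.
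If its latency is $O(b)$, then it also queues at least $(2-o(1))b$ packets in some execution.
The algorithm may be full sensing, use any control bits, and be designed for the given~$b$.
The proof uses the convention of~\cite{AC} that the length of a queue is not part of a station's state, in a weak form stated as~(Q) in Section~\ref{sec:prelim}.

The optimal latency is smaller if we lower the rate or add collision detection.
Without collision detection it is $\frac{b}{1-\rho}+O(1)$ for $0<\rho\le\frac13$.
With collision detection it is $b+O(1)$ for $0<\rho\le\frac12$.
Thus collision detection is asymptotically worth a factor of exactly $4$ in latency at rate~$\frac12$.
Table~\ref{tab:results} collects the bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c||c|c|}
\hline
collision detection & injection rate & lower bound & upper bound\\
\hline\hline
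no & $0<\rho\le\frac13$ & $\frac{b-2}{1-\rho}-2$ (Theorem~\ref{thm:all}) & $\frac{b}{1-\rho}+3$ (Theorem~\ref{thm:alg})\\
\hline
no & $\frac13<\rho<\frac12$ & $\frac{b-2}{1-\rho}-2$ (Theorem~\ref{thm:all}) & $4b-4$ \cite{AC}\\
\hline
no & $\rho=\frac12$ & $(4-o(1))b$ (Theorem~\ref{thm:main}) & $4b-4$ \cite{AC}\\
\hline
yes & $0<\rho\le\frac12$ & $b$ & $b+3$ (Theorem~\ref{thm:alg})\\
\hline
\end{tabular}
\caption{Optimal packet latency of deterministic adaptive full-sensing algorithms satisfying~(Q), against a $1$-activating adversary of type $(\rho,b)$ with $b\ge2$. The leading constant is determined in every row but the second.}
\label{tab:results}
\end{table}

The formula $\frac{b}{1-\rho}$ accounts for only $2b$ at rate~$\frac12$.
The other factor of two is a long-term effect.
At this rate, an algorithm can afford one wasted round per packet, and we show that the adversary can prevent it from recovering any waste beyond that.
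To certify at no cost that some round had no activation, the algorithm has to use up a waiting packet.
So it must keep about $2b$ packets waiting after a burst, in case a lull follows, and these packets wait for about $4b$ rounds.
An algorithm that keeps fewer loses a round in every cycle of burst and lull, and eventually falls behind.

\paragraph{Related work.}

Adversarial queuing originates with Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFLLK}.
Bender et al.~\cite{BFHKL} applied it to randomized backoff on a shared channel.
Deterministic algorithms for a fixed set of named stations were studied by Chlebus et al.~\cite{CKR09,CKR12}, and their latency by Anantharamu et al.~\cite{ACKR}.

The closest work is~\cite{AC}, which defines the model and proves that bounded latency is impossible at rate~$\frac34$.
Its worst-case executions at lower rates concern particular algorithms.
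Aldawsari et al.~\cite{ACK} analyze the same algorithms on channels with a fixed number of stations.
We know of no earlier lower bound above $b$ that holds for all algorithms on ad hoc channels at rates up to~$\frac12$.

Several of our tools come from elsewhere.
Adversaries that postpone deciding which stations are active are standard in conflict resolution, see Greenberg and Winograd~\cite{GW}.
Satisfying constraints through distinct representatives, by Hall's theorem~\cite{Hall}, is familiar from satisfiability, see Aharoni and Linial~\cite{AL}.
We use the greedy rule for balancing vectors, see Spencer~\cite{Spencer}.
Our algorithm examines past rounds in groups, as \textsc{Quadruple-Round} of~\cite{AC} does.
It emulates collision detection with a designated transmitter, as in the echo procedure of Kowalski and Pelc~\cite{KP}.

\section{Technical preliminaries}
\label{sec:prelim}

\paragraph{Channels and adversaries.}

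We follow~\cite{AC}.
Time consists of rounds $1,2,\ldots$.
A message carries at most one packet and possibly control bits.
It is \emph{heard} by all stations if it is the only one transmitted in its round.
A round in which nothing is heard is \emph{void}.
Stations can tell silence from collision only if the channel has \emph{collision detection}.

There are infinitely many anonymous stations, initially without packets.
Packets are injected at the end of a round.
Injecting into a station without packets \emph{activates} it, and no station is activated twice.
Every adversary in this paper is \emph{$1$-activating}, which means that it activates at most one station per round.
The adversary of \emph{type} $(\rho,b)$, where $b$ is a positive integer, injects at most $\rho|\tau|+b$ packets in each interval $\tau$ of rounds.
An algorithm has \emph{packet latency}~$L$ if, in every execution against this adversary, a packet injected in round~$v$ is heard by round $v+L$.

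\paragraph{Broadcast algorithms.}

Algorithms are deterministic.
They may be \emph{full sensing}, so that stations without packets follow the channel and may transmit.
They may be \emph{adaptive}, so that messages carry control bits.
We let these bits depend on everything the sender has, including its queue.

In~\cite{AC}, a queue is not part of a state, and a state transition depends on whether packets were injected but not on how many.
We keep only the following consequence.
\begin{quote}
(Q) Until one of its messages has been heard, a station decides whether to transmit using only the feedback from the channel and the set of rounds in which it received packets.
\end{quote}

\paragraph{Postponed injections.}

The rest of this section concerns channels without collision detection.
Our adversaries inject packets into a station only when activating it, and they decide on activations in retrospect.
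\emph{Slot~$v$} stands for the possible activation in round~$v$.
It appears at the end of round~$v$ as a \emph{free} slot.
Later it is \emph{fixed} as either \emph{empty} or \emph{occupied}.
An occupied slot gets one packet unless we say otherwise.

The feedback given so far determines two things about the next round:
\begin{itemize}
\item the set $S$ of free slots whose stations would transmit if they existed;
\item the number $h$ of other transmitting stations, with $h=\infty$ if the stations not yet activated transmit.
\end{itemize}
We let a message be heard only after all of $S$ has been fixed.
So the station of a free slot has never been heard.
By~(Q), we may choose its number of packets when we fix the slot, without changing the past.

If $h\ge2$ or $S=\emptyset$, then the feedback is determined.
Otherwise we may declare the round void and record a \emph{constraint} on the slots of~$S$.
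The \emph{count} of this constraint is $h$ plus the current number of occupied slots in~$S$.
The constraint requires that the final count be different from~$1$.
It is \emph{pending} until we \emph{retire} it, which we do only when its count is guaranteed to end up at least~$2$ or equal to~$0$.

\paragraph{Assignments.}

Each pending constraint has a \emph{demand}, equal to $1$ or~$2$.
An \emph{assignment} lets each pending constraint \emph{own} as many of its free slots as its demand, with no slot owned twice.
For a family $\cD$ of pending constraints, let $U(\cD)$ be the set of free slots in its members, and let $d(\cD)$ be their total demand.
A nonempty family is \emph{tight} if $|U(\cD)|=d(\cD)$.
Under any assignment, this means that its members own all of $U(\cD)$.
We use two operations.
\begin{itemize}
\item To \emph{execute} a constraint of positive count is to occupy one slot that it owns, make its other owned slot empty if there is one, and retire it.
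\item To \emph{close} a tight family $\cD$ whose counts are all zero is to make $U(\cD)$ empty and retire~$\cD$.
\end{itemize}
A configuration is \emph{calm} if it has an assignment, all pending constraints have count zero, and no family is tight.

\begin{lemma}
\label{lem:calm}
Given an assignment, executing constraints for as long as possible and then closing the union of all tight families produces a calm configuration.
In a calm configuration, every pending constraint has at least two free slots, and any given free slot is unowned in some assignment.
\end{lemma}

\begin{proof}
Both operations fix only slots owned by the constraints they retire, so the other constraints keep their slots.
A union of tight families is tight.
If a tight family remained at the end, its union with the closed family would have been a larger tight family.

In a calm configuration, $|U(\cD)|\ge d(\cD)+1$ for every nonempty~$\cD$.
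So each constraint has at least two free slots, and Hall's condition for the demands still holds after any one slot is removed.
\end{proof}

A calm configuration can be \emph{completed} as follows.
Optionally, choose a free slot~$y$, take an assignment in which $y$ is unowned, and occupy~$y$.
Execute constraints for as long as possible, make the remaining free slots empty, and inject nothing afterwards.
Every constraint is then satisfied.
By induction on rounds, the algorithm run on these injections receives exactly the feedback that we gave.

A packet is \emph{waiting} if it is in a fixed slot and has not been heard.
A slot is \emph{unfinished} if it is free or holds a waiting packet.
Given $L$, a slot $v$ is \emph{overdue} if it is unfinished at the end of round $v+L$.
Suppose that a slot is overdue and that a completion in which it is occupied obeys the adversary's type.
Then the algorithm does not have latency~$L$.

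\section{Limitations at every injection rate}

We begin with an adversary that uses only demand~$1$.
It makes each occupied slot add one permanently to the backlog of unfinished slots.
Rare stations with two packets force this backlog to grow.
The argument does not need~(Q).

\begin{theorem}
\label{thm:all}
Let $0<\rho<1$.
If a deterministic algorithm for channels without collision detection has packet latency $L$ against the $1$-activating adversary of type $(\rho,b)$, then $L>\frac{b-2}{1-\rho}-2$.
\end{theorem}

\begin{proof}
Suppose that $(1-\rho)(L+2)+2\le b$, and let $D=\lceil (L+6)/\rho\rceil$.
Every $D$th slot is \emph{special} and is occupied with two packets as soon as it appears.
The other slots are \emph{ordinary}.
In each round with $h\le1$ and $S\ne\emptyset$, we record a constraint of demand~$1$ and restore a calm configuration, by Lemma~\ref{lem:calm}.

Consider the end of round~$t$.
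Let $k$ be the number of occupied ordinary slots plus the number of pending constraints.
Let there be $u$ unfinished slots, $z$ empty slots, and $g$ finished occupied slots, of which $\sigma$ are special.
Then $t=u+z+g$.
Each retired constraint fixed exactly one slot, so $k+z$ constraints have been recorded, each in a void round.
At least $g+\sigma$ packets have been heard.
Hence $t\ge k+z+g+\sigma$, which gives
\[
u\ge k+\sigma .
\]
As long as no slot is overdue, we have $u\le L$.
This cannot last forever, since $\sigma$ would grow without bound.
Stop at the first round that ends with an overdue slot.
Then $k\le L+1$, because $k$ grows by at most one per round.
A completion in which the overdue slot is occupied has at most $L+2$ occupied ordinary slots.

An interval $\tau$ with $|\tau|\le D$ receives at most
$\min\{|\tau|,L+2\}+2\le\rho|\tau|+(1-\rho)(L+2)+2\le\rho|\tau|+b$
packets.
A longer interval receives at most $L+2+4|\tau|/D\le (L+6)|\tau|/D\le\rho|\tau|$ packets.
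So the completion obeys type $(\rho,b)$, a contradiction.
\end{proof}

\section{Limitations at injection rate $1/2$}
\label{sec:half}

Fix $0<\varepsilon<1$ and $\Lambda\ge4$, and let $b$ be sufficiently large.
Constants in asymptotic notation depend only on $\varepsilon$ and~$\Lambda$.
Consider an algorithm for channels without collision detection that satisfies~(Q) and has latency $L\le\Lambda b$ against type $(\frac12,b)$.
Necessarily $L\ge b$.
We assume that at least one of the following holds, and derive a contradiction:
\begin{enumerate}
\item[(A)] $L\le(4-3\varepsilon)b$;
\item[(B)] at most $(2-\varepsilon)b$ packets are ever queued against this adversary.
\end{enumerate}

The construction runs until the first round that ends with an overdue slot, or forever if there is none.
So there are never more than $L+1$ free slots.
It is organized in cycles of $O(b)$ rounds.
We first describe its components and then assemble a cycle from them.

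\paragraph{Parameters and accounting.}

Let $m=\lceil\log b\rceil$ and
\[
\theta=b/m^{2},\qquad s=b/m^{5},\qquad G=m^{3},\qquad C=m^{14}.
\]
We will use the following fact.
\begin{quote}
(P) If at least $C-G$ constraints have at least $s/2$ free slots each, then some two free slots lie together in $G+2$ of these constraints.
\end{quote}
Indeed, an average pair of free slots lies in $\Omega(Cs^2/L^2)=\Omega(m^4)$ of them.

Slots are partitioned into \emph{blocks} of $\lceil b/m\rceil$ consecutive slots.
Each block has a \emph{debt}, initially zero, which counts packets that the adversary still intends to put there.
Let $A$ be the number of packets in fixed slots, $p$ the number of pending constraints, and $\Delta$ the total debt.
Let $I$ be the number of rounds so far in which no packet was heard.
Define the \emph{waste} $W$ and the \emph{level} $e$ by
\[
W=I-A-p-\Delta,\qquad e=A-\tfrac12(\text{number of fixed slots}).
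\]
Let there be $f$ free slots and $q$ waiting packets at the end of round~$t$.
Then $t=I+A-q$, and $t-f$ slots are fixed, so
\begin{equation}
\label{eq:backlog}
f+q=W+p+\Delta+2e .
\end{equation}
We will keep the level essentially between $0$ and $b$, which makes the injections legal, while the waste grows without bound.

\paragraph{Balanced choices.}

The adversary often has to give a slot the value $0$ or $1$, or to give two slots the values $0$ and $1$ in some order.
Each block has a \emph{balance}, which is reset to zero when a cycle starts.
A slot given value $x$ in such a choice adds $x-\frac12$ to the balance of its block.
A \emph{balanced choice} takes the option that minimizes the sum of the squared balances.
The two options change the vector of balances by opposite vectors of squared length at most~$\frac12$, so this sum grows by at most~$\frac12$.
After $O(b)$ choices, every balance is $O(\sqrt b)$ in absolute value.

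From now on, constraints of demand~$2$ are executed by balanced choices, with value~$1$ meaning occupied.
This applies to completions as well.

\paragraph{Settling.}

Closing a family leaves slots empty that were expected to hold packets.
Procedure \Settle\ compensates by putting many packets into a few slots, called \emph{carriers}.
This is the only place where (Q) is needed.

The procedure is called with an assignment, and with all debts below~$\theta$.
Every pending constraint must have at least two free slots, except possibly one recorded in the current round, whose feedback has not been given yet.
The slots that are free when the call starts are \emph{revisable}.
No feedback is given during a call, so a revisable slot that was made empty may still be occupied.

To \emph{force} an unoccupied revisable slot $y$, we occupy it and proceed according to its owner.
\begin{itemize}
\item If $y$ has no pending owner, stop.
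\item If the owner has demand~$2$, occupy its other owned slot, retire it, and stop.
\item If the owner has demand~$1$, retire it. If its count is now~$1$, force another of its revisable slots.
\end{itemize}
In the last case there may be no other revisable slot.
Then the owner is the constraint of the current round, with $h=0$ and $S=\{y\}$.
We withdraw this constraint and let the station of $y$ be heard.

A forcing terminates, because each step that continues retires a constraint.
It lowers $W$ by at most~$1$.
Indeed, all but at most one of the slots it occupies are matched by retired constraints.
When a constraint is withdrawn, all of them are matched, and only the void round is lost.

Procedure \Settle\ consists of the following steps.
\begin{enumerate}
\item If so instructed, make one given unowned slot empty, or force two given slots in turn, skipping one that is already occupied.
\item Execute constraints for as long as possible.
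\item Close the union of all tight families. A slot made empty here adds $1/d$ to the debt of its block, where $d$ is the demand of its owner.
\item Suppose that a block has debt at least $\theta$ and has no carrier from this call. Take as its carrier a slot $y$ of this block that was made empty in step~3. Undo step~3, force~$y$, and go to step~2.
\item Each carrier \emph{pays} the integer part of its block's debt: it receives this many extra packets, and the debt drops by the same amount.
\end{enumerate}

\begin{lemma}
\label{lem:settle}
\Settle\ ends in a calm configuration with all debts below~$\theta$.
It fixes $U(\cD)$ for every family $\cD$ that is tight after step~1.
Only its forcings change~$W$.
A sequence of calls that starts without debt and fixes $n$ slots creates at most $n/(\theta-1)$ carriers.
\end{lemma}

\begin{proof}
Step~4 is applied at most once per block.
The slot $y$ exists because the debt was below $\theta$ before the call.
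A forcing cannot violate a retired constraint, since step~3 is undone first and constraints retired with count zero before the call have no revisable slots.
The final configuration is calm by Lemma~\ref{lem:calm}.

A constraint is retired only together with fixing all the slots it owns.
So the members of a tight family that are still pending at step~3 again form a tight family, and they are closed.
This proves the second claim.
It also shows that slots released by undoing step~3 get fixed again.

Executing trades a pending constraint for a packet, closing trades it for a unit of debt, and paying trades debt for packets.
None of these changes~$W$.

A debt is below $1$ after a payment, and a slot adds at most~$1$ to it.
So each carrier accounts for at least $\theta-1$ slots of its block that were fixed after the previous payment there.
\end{proof}

\paragraph{Raising and holding rounds.}

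Most rounds are of one of two kinds, and they begin and end in calm configurations.
Nothing needs to be done if $h\ge2$ or $S=\emptyset$.
Otherwise, pick $z\in S$ and an assignment in which $z$ is unowned.

In a \emph{raising round}, we record a constraint of demand~$1$ that owns~$z$, and call \Settle.

In a \emph{holding round}, we record a constraint of demand~$2$ and call \Settle, provided that the enlarged family has an assignment.
If it has none, Hall's theorem gives a possibly empty family $\cD$ of older constraints with $|U(\cD)\cup S|\le d(\cD)+1$.
Then $U(\cD)\cup S$ consists of $z$ and the slots owned by~$\cD$.
We give $z$ a value by a balanced choice.
\begin{itemize}
\item If the value is $1$, we record a constraint of demand~$1$ that owns~$z$, and call \Settle.
\item If the value is $0$, we record nothing and call \Settle\ with the instruction to make $z$ empty.
\end{itemize}
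In both cases all of $S$ gets fixed, by Lemma~\ref{lem:settle}, and this determines the feedback.
In particular, a holding round leaves no new constraint of demand~$1$ pending.

Recording a constraint adds one to both $I$ and~$p$.
So raising and holding rounds lower $W$ only through carriers, by at most one for each.

\paragraph{The harvest.}

The next operation, a \emph{harvest}, gains enough waste to pay for all the carriers of a cycle.
It is performed between rounds.

\begin{lemma}
\label{lem:harvest}
Consider a calm configuration with at least $C$ pending constraints, of which at most $C$ have demand~$1$.
The adversary can raise $W$ by at least $G$, not counting losses due to carriers, and reach a calm configuration.
Apart from one call of \Settle, this fixes $O(b/m^2)$ slots and retires or lowers the demand of $O(b/m^2)$ constraints.
\end{lemma}

\begin{proof}
Suppose first that fewer than $G$ constraints have at most $s$ free slots.
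By~(P), two slots lie together in $G+2$ constraints.
Retire these constraints and call \Settle\ with the instruction to force the two slots.
The gain is at least $(G+2)-2=G$.

Otherwise, let $Z$ be the set of free slots of $G$ constraints that have at most $s$ free slots each.
Let $\cD$ be a largest family among those maximizing $|\cD|-|U(\cD)\setminus Z|$.
It contains these $G$ constraints, and the maximum is nonnegative.
Hence
\[
2|\cD|-C\le d(\cD)\le|U(\cD)|\le|\cD|+Gs ,
\]
so both $|\cD|$ and $|U(\cD)|$ are at most $2Gs+C=O(b/m^2)$.
Make $U(\cD)$ empty and retire $\cD$, creating no debt.
This raises $W$ by $|\cD|\ge G$.

By the choice of $\cD$, every nonempty family $\cD'$ of remaining constraints has more than $|\cD'|$ free slots.
So each remaining constraint has at least two free slots, and some matching gives one slot to each.
Duplicate the constraints of demand~$2$, and enlarge this matching to a maximum one along augmenting paths.
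Every constraint keeps a slot.
The old assignment lost at most $|U(\cD)|$ slots, so at most this many constraints get less than their demand.
Lower their demands to~$1$ and call \Settle.
\end{proof}

\paragraph{The probe.}

The \emph{probe} gains a unit of waste by punishing the first departure from a few economical kinds of rounds.
It starts from a calm configuration with no debt and fewer than $C$ pending constraints.
It ends as soon as $W$ has increased.
This happens in any round with $h\ge2$, so the rules below assume $h\le1$.
Assignments are not maintained during the probe.

If no constraint is pending at the start, we go to Stage~1.
If some are pending and each has more than $s$ free slots, we go to Stage~3.
Otherwise we take a constraint with at most $s$ free slots, make these slots empty, and retire it.
We then do the same, repeatedly, to any constraint left with fewer than $2C$ free slots.
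No debt is created, so $W$ increases and the probe ends.

\medskip
\noindent\emph{Stage 1.}
A \emph{hidden pair} consists of two free slots, one of which is to be occupied.
It counts as one pending constraint.
Hidden pairs are disjoint.
Let $S$ meet $j$ of them, and let $F$ be the set of slots of $S$ outside all of them.
\begin{enumerate}
\item[(a)] $h+j\ge2$. Put the packets of $2-h$ of these pairs in~$S$. The round is void and $W$ increases.
\item[(b)] $h=1$, $j=0$, $|F|\le2$. If $|F|=2$ and the message of the one known transmitter carries a packet, the round is void and $F$ becomes a hidden pair. Otherwise $F$ is made empty and the message is heard.
\item[(c)] $h=0$ and $S$ is a hidden pair. Fix the pair by a balanced choice. The message of its occupied slot is heard.
\item[(d)] $h=1$, $j=0$, $|F|\ge3$. The round is void. Let $T$ be three slots of~$F$, let $k=1$, and go to Stage~2.
\item[(e)] $h=0$, $j=1$, $S$ contains the pair, and $F\ne\emptyset$. The round is void. Let $T$ be this pair together with one slot of~$F$, let $k=2$, and go to Stage~2.
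\item[(f)] $h=0$, $j\le1$, and $S$ contains no whole pair. If $j=1$, put the packet of that pair outside~$S$. Pass the current round to Stage~3.
\end{enumerate}
On leaving this stage, all the other hidden pairs are fixed by balanced choices.
A slot made empty in~(b) while a packet is heard is called a \emph{lowering slot}.

\medskip
\noindent\emph{Stage 2.}
Occupying any $k$ slots of the three-element set $T$ justifies all the feedback given so far.
We count $T$ as $k$ pending constraints, in place of the pair that it absorbed in case~(e).
To \emph{scan} $S$, in a round with $h=1$, is to fix its slots one by one by balanced choices until one is occupied.
The round is void if this happens, and otherwise the message is heard.
Let $i=|S\cap T|$.
\begin{enumerate}
\item[(a)] $h+\min\{i,k\}\ge2$. Fix $T$ so that a collision occurs. Then $W$ increases.
\item[(b)] $h=1$ and $i=0$. Scan~$S$.
\item[(c)] $h=0$, $k=1$, $i=3$. The round is void, and $k$ becomes~$2$.
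\item[(d)] $h=0$ and $i\le3-k$. Fix $T$ with its packets outside~$S$. Pass the current round to Stage~3.
\end{enumerate}

\noindent\emph{Stage 3.}
Constraints stay pending even when their count is~$1$.
\begin{enumerate}
\item[(a)] $h=1$ and some $x\in S$ lies in a pending constraint. Occupy $x$, so that the round is void. Retire any pending constraint whose count reaches~$2$, which increases~$W$.
\item[(b)] $h=1$ otherwise. Scan~$S$.
\item[(c)] $h=0$, $|S|\le s$, and every pending constraint has at least $2C$ free slots outside~$S$. Make $S$ empty. The round is void and $W$ increases.
\item[(d)] $h=0$ otherwise. Record a constraint. If $C$ constraints are now pending, occupy two slots that lie together in three of them, and retire these three. Then $W$ increases.
\end{enumerate}

When the probe ends, we fix any remaining hidden pairs by balanced choices, and fix $T$ with $k$ packets if it is still free.
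We give all remaining constraints demand~$2$ and call \Settle.

\begin{lemma}
\label{lem:probe}
The probe is well defined and never lowers~$W$.
Unless a slot becomes overdue, it ends within $O(L)$ rounds, with $W$ raised by at least~$1$, in a calm configuration with fewer than $C$ pending constraints.
It creates at most as many lowering slots as there were waiting packets at its start.
Before its call of \Settle, all but $O(s+C^2)$ of the other slots it fixes are fixed by balanced choices.
\end{lemma}

\begin{proof}
The cases of each stage are exhaustive.
Apart from the steps said to increase~$W$, a void round adds exactly one to $A+p$, and a round with a message heard leaves $A+p$ unchanged.
So $W$ never decreases, and it increases if a message without a packet is heard.

Consider a constraint recorded in Stage~3.
It either has more than $s$ free slots, or contains all but fewer than $2C$ free slots of an older constraint.
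Until the probe ends, each pending constraint loses at most one free slot, by rule~(a).
So all pending constraints have at least $s-C(2C+1)\ge s/2$ free slots, and (P) provides the two slots needed in rule~(d).
When the probe ends, fewer than $C$ constraints remain, each with at least $2C$ free slots.
So they have an assignment.
The final call creates debt less than $C<\theta$, and hence no carrier.

Stage~1 continues only through rules (b) and~(c), which add no waiting packet.
Each lowering slot is accompanied by hearing a waiting packet, which gives the bound on their number.
Suppose that no slot becomes overdue.
After $L$ rounds of Stage~1 no packet is waiting, so no further pair is hidden.
After $L$ more rounds no hidden pair is left, and the next round ends the stage.
Stage~2 keeps $T$ free, and Stage~3 keeps slots of its first constraint free.
So each of these stages takes at most $L+1$ rounds.

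Finally, we count the remaining slots.
At most $s+2C^2$ are made empty at the start, and at most $s$ by rule~(c) of Stage~3.
Rule~(a) of that stage is applied at most $C$ times.
All other rules together contribute $O(1)$ slots.
\end{proof}

Completions are also available in the middle of a probe.
Any slot of a hidden pair or of~$T$ can be chosen to be occupied, with the other pairs fixed by balanced choices.
The constraints of Stage~3 are large enough to have an assignment with demands~$2$ that avoids any given slot.

\paragraph{Cycles.}

Let $H=(1-\varepsilon/4)b$.
A cycle that starts at level $e_0$ has four phases.
\begin{enumerate}
\item Perform raising rounds until $\lfloor2(H-e_0)\rfloor$ constraints have been recorded.
\item Perform $2L$ holding rounds.
\item If $W$ has not increased at any time in this cycle, perform the probe.
\item Perform holding rounds. The first $\lceil\varepsilon b/4\rceil$ slots to appear are made empty at once, and they also count as lowering slots. Continue until $L$ rounds have passed since the last of these slots appeared, and also since the harvest of this cycle if there is one.
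\end{enumerate}
All debts are cancelled at the end of a cycle.

A cycle is \emph{lean} from its start until a harvest begins or $W$ has grown by~$G$.
While it is lean, two additional rules apply.
First, debts are cancelled after each call of \Settle, which raises~$W$ by their total.
Second, we inspect the pending constraints at the start of the cycle and after each raising or holding round, and we harvest if there are at least~$C$.
So a cycle has at most one harvest.
While it is lean, a call of \Settle\ creates debt at most $C<\theta$ and therefore no carrier.
The debt cancelled under the first rule is at most $G+C$ per cycle.

Lemma~\ref{lem:harvest} applies whenever we harvest.
A pending constraint contains a free slot, so it was recorded in the last $L$ rounds.
By phase~4, all constraints pending at the start of a cycle have demand~$2$.
At any later harvest, exactly $C$ constraints are pending.

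\begin{lemma}
\label{lem:legal}
Assume (A) or (B).
Every cycle starts at a level in $[0,H]$ and takes $O(b)$ rounds.
At the end of any round of the construction, each completion obeys type $(\frac12,b)$.
\end{lemma}

\begin{proof}
We use induction on rounds, and treat a completion as part of the round that it follows.
The first cycle starts at level~$0$.

\emph{The length of a cycle.}
Since $e_0\ge0$, phase~1 involves $O(b)$ constraints, including those inherited from the previous cycle.
Each slot fixed in this phase is owned by one of them, except for $O(b/m^2)$ slots of the harvest and at most one slot per forcing.
Each carrier is itself an owned slot.
So phase~1 fixes $O(b)$ slots.
At most $L+1$ slots are free at any time, so the phase takes $O(b)$ rounds, as do the other phases.
By Lemma~\ref{lem:settle}, a cycle has $O(b/\theta)=O(m^2)$ carriers.

\emph{An estimate for blocks.}
Let the \emph{value} of a fixed slot be $1$ if it is occupied, the debt it created if it was made empty by closing, and $0$ otherwise.
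A \emph{raising slot} is one that is fixed in \Settle\ or in a completion while owned by a constraint from a raising round.
Raising slots have value~$1$ and lowering slots have value~$0$.
Slots closed under an owner of demand~$2$ have value~$\frac12$.
Every other slot has a value given by a balanced choice, with $O(b/m^2)$ exceptions per cycle.
The exceptions come from the harvest, including the constraints whose demand it lowers, from the probe, from the slot chosen in a completion, and from forcings, at most two from each.

Take any sequence of consecutive rounds within a cycle, and the slots of one block that are fixed in these rounds.
Their total value differs from their number of packets by the debt created minus the debt paid.
This is at most $\theta+G+C$ in absolute value.
The balance of the block changes by $O(\sqrt b)$.
Only $O(m)$ blocks have slots fixed in a cycle, and a block holds no more packets than it has slots.
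Define the \emph{surplus} of a fixed slot as its number of packets minus~$\frac12$.
Summing over blocks, and bounding the block that contains $v$ by its size, we obtain the following.
\begin{quote}
$(*)$ For any $v$, consider the slots numbered at most $v$ that are fixed in a sequence of consecutive rounds of a cycle. If $r$ of them are raising and $\ell$ are lowering, then their total surplus is $\frac12(r-\ell)\pm O(b/m)$.
\end{quote}
The level is the total surplus of all fixed slots.
Here and below, the slots made empty in the last step of a completion are still regarded as free.
This can only overestimate surpluses.

\emph{The level.}
The constraints of phase~1 are retired within the first $L$ rounds of phase~2.
Each yields one raising slot, except for $O(b/m^2)$ retired by the harvest.
By $(*)$, the level is $H\pm O(b/m)$ at the end of phase~2.

We claim that at most $(2-\varepsilon)b$ packets are waiting at this time.
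Under~(B), this holds because a completion at this time obeys the adversary's type, by induction.
Under~(A), observe that the waiting packets lie in the last $L$ slots.
None of these slots is raising or lowering.
By $(*)$, applied at both ends of this range, they hold at most $L/2+O(b/m)\le(2-\varepsilon)b$ packets.

By Lemma~\ref{lem:probe}, the probe creates at most $(2-\varepsilon)b$ lowering slots.
Phase~4 creates $\lceil\varepsilon b/4\rceil$ more.
So the cycle ends at a level between $\varepsilon b/8-O(b/m)$ and $H-\varepsilon b/8+O(b/m)$, which is in $[0,H]$.
At all times, including during a completion,
\begin{equation}
\label{eq:level}
-O(b/m)\le e\le H+O(b/m).
\end{equation}

\emph{The adversary's type.}
Consider a completion after round~$t$.
For $v\le t$, let $P(v)$ be the total surplus of the fixed slots numbered at most~$v$.
It equals the level at the end of round~$v$, plus the surplus of the slots numbered at most $v$ that are fixed afterwards.
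These slots are fixed by round $v'=\min\{v+L,t\}$.
The period from $v$ to $v'$ meets at most two cycles.
By the lengths of phases 2 and~4, it does not fix both a raising and a lowering slot.
So $(*)$ places $P(v)$ within $O(b/m)$ of a number between the levels at the two ends of the period.
Hence $P(v)$ also satisfies~\eqref{eq:level}.

An interval $\tau=[u,v]$ with $v\le t$ therefore receives at most
\[
\tfrac12|\tau|+P(v)-P(u-1)\le\tfrac12|\tau|+H+O(b/m)\le\tfrac12|\tau|+b
\]
packets, and nothing is injected after round~$t$.
\end{proof}

\begin{theorem}
\label{thm:main}
For all $\delta>0$ and $\Lambda\ge4$, the following holds for all sufficiently large~$b$.
Let a deterministic algorithm for channels without collision detection satisfy~(Q) and have packet latency $L$ against the $1$-activating adversary of type $(\frac12,b)$.
Then $L>(4-\delta)b$.
If moreover $L\le\Lambda b$, then more than $(2-\delta)b$ packets are queued in some execution.
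\end{theorem}

\begin{proof}
We may assume $\delta<1$.
If either conclusion fails, then $L\le\Lambda b$ and one of (A), (B) holds with $\varepsilon=\delta/3$.
Run the construction.
If a slot became overdue, a completion in which it is occupied would contradict latency~$L$, by Lemma~\ref{lem:legal}.
So the construction goes through infinitely many cycles.

Each cycle raises $W$ by at least~$1$.
If the cycle stays lean, then it has no forcing, so $W$ never decreases.
In this case $W$ changes by integers, and it increases either before phase~3 or during the probe.
Otherwise the cycle gains at least $G=m^3$, by Lemma~\ref{lem:harvest} or by the definition of a lean cycle.
It loses only $O(m^2)$ through carriers.

On the other hand, no slot is ever overdue, so $f\le L$ and $q\le L/2+b$ at the end of each cycle.
The level is nonnegative at that time.
So \eqref{eq:backlog} gives $W\le\frac32L+b$, a contradiction.
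\end{proof}

\section{An adaptive full-sensing broadcast}

We now give algorithm \textsc{Paired-Rounds}, in versions for channels with and without collision detection.
Neither version knows $\rho$ or~$b$, and both satisfy~(Q).

Packets are queued together with their rounds of injection.
A message with a packet reports the sender's round of activation.
It also reports the injection round of the sender's next packet, or that there is none.
So everyone knows the age of the first queued packet of each station that has been heard.

Phase $i$ delivers the packets injected in rounds $2i-1$ and~$2i$.
It starts as soon as both round $2i$ and phase $i-1$ are over.
The stations activated in these two rounds are \emph{new}.
The phase begins by hearing one packet from each new station, in one of the following ways.
\begin{description}
\item[With collision detection.]
The new stations transmit together.
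If they collide, then they transmit separately in the next two rounds.
\item[Without collision detection.]
The first station ever heard is the \emph{leader} in all later phases.
If there is no leader yet, each of the two possible new stations gets one round.
Otherwise the leader transmits a message without a packet, and the new stations transmit along with it.
If the leader is heard, then there is no new station.
If not, the new stations transmit together without the leader.
If this round is void as well, then there are two of them, and they transmit separately in the next two rounds.
\end{description}
After that, while some reported packet injected by round $2i$ has not been heard, the oldest such packet is transmitted.
Ties are broken by the round of activation.

\begin{theorem}
\label{thm:alg}
Let \textsc{Paired-Rounds} be executed against the $1$-activating adversary of type $(\rho,b)$.
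With collision detection and $\rho\le\frac12$, its packet latency is at most $b+3$.
Without collision detection and with $\rho\le\frac13$, its packet latency is at most $\frac{b}{1-\rho}+3$.
\end{theorem}

\begin{proof}
Let $\mu=1$ in the first case and $\mu=\frac1{1-\rho}$ in the second.
In both cases $\mu\ge1$ and $2\rho\mu\le1$.
Let $k_i$ packets be injected in rounds $2i-1$ and~$2i$.
By induction, phase~$i$ delivers exactly these packets.

We claim that phase $i$ takes at most $2+\mu(k_i-2\rho)$ rounds.
The only exceptions are the phases that precede the first injection on a channel without collision detection.
Any other phase takes at most $k_i+1$ rounds, which is within the bound, unless there are two new stations and no collision detection.
In that case it takes at most $k_i+2$ rounds, and $k_i\ge2$ gives $k_i\le(k_i-2\rho)/(1-\rho)$.

Consider a phase $j$ with $k_j>0$.
Let $i\le j$ be the last phase that starts in round $2i+1$.
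Exceptional phases take two rounds each, so the first phase with a packet starts without delay.
Hence none of the phases $i,\ldots,j$ is exceptional.
They follow each other without a pause, so phase~$j$ ends by round
\[
2i+\sum_{n=i}^{j}\bigl(2+\mu(k_n-2\rho)\bigr)\le 2j+2+\mu b .
\]
Its packets were injected no earlier than in round $2j-1$.
\end{proof}

A burst of $b$ packets forces latency at least $b$ on any channel.
Together with Theorem~\ref{thm:all}, this shows that both bounds of Theorem~\ref{thm:alg} are optimal up to an additive constant.

\section{Conclusion}

At rate $\frac12$ without collision detection, \textsc{Queue-Backoff} has asymptotically optimal latency among deterministic algorithms satisfying~(Q).
Its queues are asymptotically optimal among those with latency $O(b)$.
Collision detection reduces the optimal latency at this rate from $(4+o(1))b$ to $b+O(1)$.

Without collision detection, the leading constant of the optimal latency is $\frac1{1-\rho}$ for $0<\rho\le\frac13$ and $4$ for $\rho=\frac12$.
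We have not determined it for the rates in between, and we do not know whether it tends to $4$ as $\rho$ approaches~$\frac12$.
Our proof of Theorem~\ref{thm:main} uses~(Q) to load the carriers.
It is open whether the theorem holds for stations that may schedule their first transmissions according to the lengths of their queues.

\end{document}
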